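# A Short Proof of Chain Optimality for Parallel Splash Belief Propagation

Claude

*Autonomous unpublished manuscript*

### Abstract

Dynamic scheduling makes parallel belief propagation fast in practice but difficult to analyze. In this paper we give a short proof of the chain optimality theorem of Gonzalez, Low, and Guestrin: on a chain with $n$ vertices, $p$ processors running Parallel Splash obtain a $\tau_\epsilon$-approximation in time $O(n/p+\tau_\epsilon)$. We show that when the size of the Splashes equals their initial spacing, the residual queue returns the same roots in every round. The running time then follows by cutting a path into pieces. The bound is deterministic and lies within a factor of 8 of the lower bound.

**Keywords:** Belief Propagation, Parallel Algorithms, Residual Scheduling, Chain Graphical Models

## 1. Introduction

Additional processors speed up belief propagation only if the messages they compute carry information somewhere new. Chains are the basic test of a parallel schedule, since information must cross a chain one edge at a time. Gonzalez et al. (2009a,b) introduced the Splash algorithm, in which processors draw vertices from a shared priority queue and run a local forward-backward pass around each. Their main theorem (Gonzalez et al., 2009a, Theorem 7.3) states that on a chain, with Splash size $n/p$ and evenly spaced initial Splashes, this algorithm attains the optimal running time $O(n/p+\tau_\epsilon)$. Here $\tau_\epsilon$ is the distance that information must travel to give accuracy $\epsilon$.

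The difficulty lies in the queue, whose choices depend on the numerical values of the messages. The original proof uses one lemma to locate the residual left by a Splash and another to follow a single residual as it moves along the chain. It then superposes $O(p)$ such processes, adds up their work, and takes that work to be shared evenly among the processors.

In this work we observe that there is no movement to follow. Each Splash delivers its outermost messages to the neighboring roots, so the queue selects those roots again. Our contributions are:

- A two-step proof of the chain optimality theorem that needs no auxiliary lemma, superposition, or load-balancing argument.
- An explicit worst-case bound that holds for every interleaving of the overlapping Splashes in a round.
- Two short corollaries, which remove the tie-breaking rule and bound the time until the convergence test succeeds.

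## 2. Belief Propagation on Chains

We consider a chain with vertices $1,\ldots,n$, where $n\ge2$, and positive factors. It may be a pairwise Markov random field or a factor graph. Messages are normalized, initially uniform, and undamped. The sum-product equations (Pearl, 1988) have the form

$$m_{i\to i+1}=f_i(m_{i-1\to i}),\qquad m_{i\to i-1}=g_i(m_{i+1\to i}), \tag{2.1}$$

where $f_1$ and $g_n$ are constants. Their unique solution is the vector $m^*$ of exact messages.

To **update** a vertex is to recompute its outbound messages using Eq. (2.1). An update is atomic and takes unit time. As in the original analysis, queue operations are not charged. Counting individual messages instead would at most double the running times.

### 2.1 $\tau_\epsilon$-Approximate Inference

We use the notions of awareness and approximation introduced by Gonzalez et al. (2009a).

**Definition 2.1 ($\tau_\epsilon$-Approximation)** *Vertex $j$ is **aware** of vertex $i$ if the vertices on the path from $i$ to $j$, excluding $j$, have been updated in path order, possibly with other updates in between. The messages are **$\tau$-approximate** if every vertex is aware of all vertices within distance $\tau$. We write $\tau_\epsilon$ for the least $\tau\ge1$ such that all $\tau$-approximate messages are within $\epsilon$ of their exact values in $L_1$.*

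Awareness is never lost. Since $(n-1)$-approximate messages are exact, $\tau_\epsilon\le n-1$. The lower bound of Gonzalez et al. (2009a, Theorem 5.2) follows from the standard work and depth argument (see Brent, 1974).

**Proposition 2.1 (Lower Bound)** *Any schedule on $p$ processors needs time at least $\max\{\lceil n/p\rceil,\tau_\epsilon\}$ to make the messages $\tau_\epsilon$-approximate.*

**Proof** Each of the $n$ vertices must be updated before its neighbors are aware of it. Awareness at distance $\tau_\epsilon$ requires $\tau_\epsilon$ updates, one after another. ■

## 3. The Parallel Splash Algorithm

### 3.1 The Splash Operation

A **Splash** of size $W$ at a root $r$ covers the vertices at distance less than $W$ from $r$. It updates the non-root vertices from the outside in, updates $r$ once, and then updates the non-root vertices from the inside out. It takes fewer than $4W$ updates.

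On a chain, the inward pass on one side of $r$ continues into the outward pass on the other side. A Splash therefore contains both a left-to-right and a right-to-left **sweep** of the interval it covers.

Here $W$ is the number of levels in the breadth first search tree. This follows Gonzalez et al. (2009a), who take $W$ to be the height in the proof of Theorem 7.3 and take $W=1$ to mean the root alone in Appendix B.3. Elsewhere they measure size in units of work.

### 3.2 Residual Scheduling

Following the heuristic of Elidan et al. (2006), each vertex has a nonnegative priority called its residual, which is infinite until its first update. The **message residual** is the largest $L_1$ distance between an inbound message and its value at the last update of the vertex. The **belief residual** is the sum of the $L_1$ changes in the vertex's belief since that update.

We allow either residual, because both have the following properties:

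- **(Z1)** If no inbound message has changed since a vertex was last updated, its residual is zero.
- **(Z2)** Updating a vertex whose residual is zero changes nothing.

For the belief residual, (Z2) holds because the factors are positive, so any change in an inbound message changes the belief.

The initial roots are a set $R$ consisting of every $W$-th vertex, starting from any of the first $W$. For $W=\lceil n/p\rceil$ we have $|R|\le p$, with equality when $p$ divides $n$. Any processors left over by rounding stay idle. The original proof selects $R$ by giving its members slightly higher priority, which we express by resolving ties in favor of $R$. In Sec. 4.1 we show that this preference can be dropped after the first round.

**Algorithm 1:** Parallel Splash

```
Input: Splash size W, initial roots R, threshold β
while the largest residual exceeds β do              // one round
    Pop the |R| vertices of largest residual, ties going to R
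    forall popped vertices r do in parallel
        Splash(r, W)
    Return the popped vertices to the queue with their current residuals
```

A round ends when all of its Splashes have finished. Within a round, their updates may interleave arbitrarily. Rounds make explicit the model of the original analysis, which examines residuals after Splashes are complete and refers to parallel rounds in its footnote 6. They are also how Splashes of equal length run at unit speed, provided the shorter Splashes at the two ends wait. Van der Merwe et al. (2019) implement Splash in such rounds.

## 4. Chain Optimality

The proof rests on the geometry in Fig. 1. Any $W$ consecutive vertices contain a member of $R$, and so lie inside its Splash. Yet no member of $R$ lies in the Splash of another.

```
vertex        1  2  3  4  5  6  7  8  9
Splash at 2   o--*--o--o->
Splash at 5       <-o--o--*--o--o->
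Splash at 8                <-o--o--*--o
```

Figure 1: The case $n=9$, $p=W=3$, with roots marked by stars. The messages that leave a Splash arrive at the neighboring roots.

**Theorem 4.1 (Splash Chain Optimality)** *Given a chain with $n$ vertices and $p\le n$ processors, run Alg. 1 with $W=\lceil n/p\rceil$, initial roots spaced $W$ apart, and $\beta=0$. For every $\epsilon\ge 0$, the algorithm obtains a $\tau_\epsilon$-approximation, or stops with exact messages, within time*

$$4\left(\left\lceil\frac np\right\rceil+\tau_\epsilon\right)=O\left(\frac np+\tau_\epsilon\right).$$

**Proof** *Step 1: every round has root set $R$.* This holds for the first round. Consider any round with root set $R$ and any vertex $v\notin R$. Call a message *final* once it no longer changes during this round.

Suppose $v>1$. Let $u$ be the nearest root to the left of $v$, or vertex $1$ if there is none. The vertices $u,u+1,\ldots,v$ number at most $W$, so some Splash sweeps them in this order. The message $m_{u\to u+1}$ is final once this sweep writes it, because a root is updated only once in the round and vertex $1$ always sends the same message. By Eq. (2.1), a message computed from a final message is itself final, whichever processor recomputes it later. Hence, by induction along the sweep, $m_{v-1\to v}$ is final before the sweep updates $v$.

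The same argument applies on the right of $v$. Thus no inbound message changes after the last update of $v$, and by (Z1) it ends the round with residual zero. Since this holds for every $v\notin R$, the queue returns $R$ again.

*Step 2: $K=\lceil\tau_\epsilon/W\rceil$ rounds suffice.* Cut any directed path of at most $\tau_\epsilon$ vertices into at most $K$ consecutive pieces of at most $W$ vertices each. Every piece lies in the Splash of a member of $R$, so by Step 1 the $k$-th round sweeps the $k$-th piece in path order. After $K$ rounds the whole path has been updated in order, and so the messages are $\tau_\epsilon$-approximate. These rounds take time at most $4WK\le4(W+\tau_\epsilon)$.

If the algorithm stops earlier, all residuals are zero. By (Z2) the messages then solve Eq. (2.1) and are exact. ■

The bound is at most 8 times that of Proposition 2.1. It holds for every execution, and hence also in expectation, as the theorem was originally stated. The proof needs only that the spacing equal the number of levels and that each root have a processor. It therefore gives time $4(W+\tau_\epsilon)$ for any integer $W$ with $n/p\le W\le n$.

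Both steps have precedents. That an isolated Splash leaves no residual in its interior is Lemma 7.1 of Gonzalez et al. (2009a). Step 1 proves the corresponding fact directly for concurrent, overlapping Splashes. It resembles the reduction of overlapping Schwarz methods to iterations on their interfaces (see Chaouqui et al., 2021). Aksenov et al. (2020) also reason about the set of nonzero residuals, for relaxed queues on trees with a single source. Our addition is that this set stays inside $R$, which fixes the schedule.

Step 2 is essentially the argument that Gonzalez et al. (2009a, Theorems 6.1 and 9.1) and Gonzalez et al. (2009c) use for algorithms that assign each processor a fixed block. There the path is cut at the block boundaries into $O(1+\tau_\epsilon p/n)$ pieces, each costing one round of length $O(n/p)$. Step 1 makes this argument available for the shared queue.

### 4.1 Removing the Tie-Breaking Rule

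If each processor applies the loop test before its own pop, vertices of residual zero are never popped. In that case ties after the first round are irrelevant.

**Corollary 4.2 (Arbitrary Ties)** *In the setting of Theorem 4.1, suppose that after the first round ties are broken arbitrarily, and a processor sits out a round rather than pop a vertex of residual zero. Then every message is within $\epsilon$ of its exact value by time $4(\lceil n/p\rceil+\tau_\epsilon)$.*

**Proof** We show by induction that each round has the same effect as a round with root set $R$. Suppose this is true of the rounds so far. By Step 1 only members of $R$ have positive residual, so all vertices of positive residual are popped. For the analysis, insert the Splashes of the remaining members of $R$ at the start of the round. They cover only vertices of residual zero, so by (Z2) they change nothing. The result is an interleaving of the Splashes at all of $R$, and Theorem 4.1 applies. ■

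### 4.2 Termination

A positive threshold $\beta$ in Alg. 1 does not alter the schedule and only determines when it stops. The stopping time obeys the same asymptotic bound.

**Corollary 4.3 (Stopping Time)** *Take $W$ and $R$ as in Theorem 4.1, and let $\delta$ bound the $L_1$ error of beliefs formed from $\tau_\epsilon$-approximate messages. Alg. 1 stops within $\lceil\tau_\epsilon/W\rceil+1$ rounds if it uses message residuals with $\beta\ge2\epsilon$, or belief residuals with $\beta\ge4\delta$.*

**Proof** Suppose round $K+1$ takes place. Every vertex is updated in it, and the messages are $\tau_\epsilon$-approximate throughout. Any two values of a message during this round differ by at most $2\epsilon$, which proves the first claim.

For the second claim, Step 1 shows that non-roots begin and end the round with residual zero. By (Z2), a message leaving a non-root changes during the round at most as often as its input in Eq. (2.1). A message leaving a root is written once. Hence every message changes at most once. The belief at a root therefore changes at most twice, each time by at most $2\delta$. ■

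A positive threshold may also stop the algorithm before round $K$. The accuracy at such an early stop depends on the convergence test, which Gonzalez et al. (2009a, Sec. 5.2) study separately under a contraction assumption.

## 5. Conclusion

In this work we gave a short proof that Parallel Splash is optimal on chains. We showed that evenly spaced Splashes of size $n/p$ leave residual only at their roots, so the queue repeats its first choice, and each round carries information a further $n/p$ vertices. The argument concerns evenly spaced Splashes executed in rounds. It does not address random initial roots, or processors that pop new roots while other Splashes are still in progress.
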